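# Worst-Case Degrees of Freedom and Risk of the Group Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much noise the group Lasso can fit when its blocks are standardized but arbitrarily correlated. Under pure Gaussian noise, the orthogonal design exactly maximizes the selection probability of every block and the prediction risk. It also maximizes the degrees of freedom once the penalty reaches the noise level of a block. No rank or incoherence condition is needed. For an arbitrary signal, we deduce an oracle inequality whose noise term is exactly that of block soft thresholding, and we show that correlations among inactive covariates never raise the Donoho–Tanner recovery threshold. We also settle the degrees of freedom conjecture of Yuan and Lin. The main tool is a coupling form of Gromov's waist theorem.

## 1. Introduction

We observe $y=\mu_0+\varepsilon\in\mathbb R^Q$ with $\varepsilon\sim\mathcal N(0,\sigma^2\mathrm{Id})$, and regress it on a design $X\in\mathbb R^{Q\times N}$. The columns are partitioned into blocks $b\in\mathcal B$. Our only standing assumption is the standardization of Yuan & Lin (2006),
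$$X_b^{\mathsf T}X_b=\mathrm{Id}\quad\text{for all } b\in\mathcal B .$$
Distinct blocks may be correlated in any way, and $N$ may exceed $Q$. The design is called *orthogonal* if $X^{\mathsf T}X=\mathrm{Id}$.

### 1.1. Group Lasso

Given penalties $\lambda_b>0$, let $\hat\beta(y)$ be any solution of
$$\min_{\beta\in\mathbb R^N}\ \tfrac12\|y-X\beta\|^2+J(\beta),\qquad J(\beta)=\sum_{b\in\mathcal B}\lambda_b\|\beta_b\|. \tag{1}$$
All solutions share the same prediction $\hat\mu(y)=X\hat\beta(y)$. The Lasso is the case $|b|=1$ for all $b$. For an orthogonal design, (1) is solved by block soft thresholding, whose statistical behavior is explicit.

### 1.2. Degrees of Freedom

The degrees of freedom (DOF) are $df=\mathbb E\langle\varepsilon,\hat\mu(y)\rangle/\sigma^2$. Suppose that $X$ has full column rank, and let $I$ be the set of nonzero blocks of $\hat\beta$. Vaiter et al. (2012; 2017) proved that $df=\mathbb E\,\widehat{df}$, where
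$$\widehat{df}=\operatorname{tr}\big(X_I(X_I^{\mathsf T}X_I+D)^{-1}X_I^{\mathsf T}\big),\qquad D=\operatorname{diag}\Big(\frac{\lambda_b}{\|\hat\beta_b\|}P_{\hat\beta_b^\perp}\Big)_{b\in I}. \tag{2}$$
Earlier, Yuan & Lin (2006) had proposed the statistic
$$\widehat{df}_{\rm YL}=\sum_{b\in I}\Big(1+(|b|-1)\frac{\|\hat\beta_b\|}{\|\beta_b^{\rm LS}\|}\Big), \tag{3}$$
where $\beta^{\rm LS}$ is the least squares estimate. They proved that it is unbiased for orthogonal designs and recommended it for correlated ones. Vaiter et al. (2012) record this extension as a conjecture.

It raises a broader question: what do the formulas of the orthogonal case say about a correlated design?

### 1.3. Previous Works

Formula (2) extends results of Zou et al. (2007) and Kato (2009). Further expressions and pointwise bounds appear in Bernardi et al. (2025). These works evaluate the divergence for a given design. They do not determine how large its expectation can be over all designs.

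The risk is known sharply for orthogonal designs (Donoho et al., 2013; Oymak & Hassibi, 2016). The same formula locates the threshold for exact recovery from uncorrelated Gaussian covariates (Donoho & Tanner, 2009; Stojnic, 2009; Amelunxen et al., 2014). For correlated designs, one has rates under restricted eigenvalue conditions (Lounici et al., 2011; Bellec et al., 2018), or fixed-point equations involving the entire covariance matrix (Celentano et al., 2023). Breheny (2019) uses the orthogonal formula as an approximation to the expected number of false selections of the Lasso.

The closest exact comparison that we know of is the Gaussian correlation inequality (Šidák, 1967; Hargé, 1999; Royen, 2014). When $\mu_0=0$, it says that $\mathbb P(\hat\beta=0)$ is smallest for the orthogonal design. Together with the transport inequality of Talagrand (1996), it gives
$$\mathbb E\|\hat\mu\|^2\le-2\sigma^2\sum_b\log\mathbb P(\sigma\chi_{|b|}\le\lambda_b).$$
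For the Lasso, this bound exceeds the orthogonal risk by a factor of order $\lambda^2/\sigma^2$ when $\lambda$ is large, and it diverges as $\lambda\to0$.

Our geometric tool is the waist theorem of Gromov (2003), with detailed proofs in Memarian (2011) and Klartag (2017). Versions for odd maps are due to Karasev & Volovikov (2013) and Akopyan & Karasev (2020). Lemma 2 below follows their partition method. We prove it in full because we need an independence property that the usual statement does not provide.

### 1.4. Contributions

Theorem 1 shows that the orthogonal formulas are the exact worst case, over all designs, for the noise fitted by the group Lasso. Theorem 2 and its corollaries transfer the risk comparison to arbitrary signals and to exact recovery. Theorem 3 identifies all designs for which (3) is unbiased and shows that its worst-case bias is infinite. Section 2 states these results and Section 3 proves them.

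### 1.5. Notations

We write $P_K$ for the projection onto a closed convex set $K$, $\gamma$ for the standard Gaussian measure and $g$ for a vector with law $\gamma$. The variable $\chi_m$ is the norm of a standard Gaussian vector of $\mathbb R^m$. Copies attached to different blocks are independent. For a set of blocks $I$, let $|I|=\sum_{b\in I}|b|$.

The risk and the DOF of block soft thresholding at zero mean are
$$\mathsf R_m(\lambda)=\mathbb E(\sigma\chi_m-\lambda)_+^2,\qquad \mathsf D_m(\lambda)=\mathbb E\Big[\Big(m-\frac{(m-1)\lambda}{\sigma\chi_m}\Big)\mathbf 1_{\{\sigma\chi_m>\lambda\}}\Big].$$

## 2. Main results

### 2.1. Comparison with the Orthogonal Design

**Theorem 1.** *Let $\mu_0=0$. The following hold for every design.*

1. *For each block $b$,*
$$\mathbb P\big(\hat\beta_b\ne0\text{ for some solution of (1)}\big)\le\mathbb P(\sigma\chi_{|b|}>\lambda_b).$$
2. *For each continuous, nondecreasing and concave $h:[0,\infty)\to\mathbb R$,*
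$$\mathbb E\,h(\|\hat\mu\|^2)\le\mathbb E\,h\Big(\sum_b(\sigma\chi_{|b|}-\lambda_b)_+^2\Big).$$
*In particular, $\mathbb E\|\hat\mu\|^2\le\sum_b\mathsf R_{|b|}(\lambda_b)$.*
3. *If $\lambda_b\ge\sigma\sqrt{|b|-1}$ for all $b$, then*
$$df\le\sum_b\mathsf D_{|b|}(\lambda_b).$$
*For arbitrary penalties, this holds with the right-hand side multiplied by $27/25$.*

*The three displayed inequalities are equalities for an orthogonal design.*

The condition in item 3 is empty for the Lasso. In general, $\sigma\sqrt{|b|-1}$ is the mode of $\|X_b^{\mathsf T}\varepsilon\|$, so the condition covers the penalties used to discard noise blocks. We do not know whether the factor $27/25$ can be removed below this level.

Taking $h(x)=\min(1,x/t)$ and $t\to0$ in item 2 recovers the correlation inequality quoted in Section 1.3.

### 2.2. Risk for an Arbitrary Signal

With a signal, the orthogonal design is no longer the worst one, because correlations can increase the bias. The noise term, however, still obeys the orthogonal formula.

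Call $u\in\mathbb R^Q$ a *certificate* for $\beta$ if $X^{\mathsf T}u\in\partial J(\beta)$. This means that $X_b^{\mathsf T}u=\lambda_b\beta_b/\|\beta_b\|$ when $\beta_b\neq0$, and $\|X_b^{\mathsf T}u\|\le\lambda_b$ otherwise.

**Theorem 2.** *For every design, every $\mu_0\in\mathbb R^Q$, every $\beta\in\mathbb R^N$ and every certificate $u$ for $\beta$,*
$$\mathbb E\|\hat\mu-\mu_0\|^2\le\|X\beta-\mu_0\|^2+\|u\|^2+\sum_b\mathsf R_{|b|}\big(\lambda_b-\|X_b^{\mathsf T}u\|\big).$$

In the next two statements, $\beta_0$ has block support $I_0$. We set $e_b=\lambda_b\beta_{0,b}/\|\beta_{0,b}\|$ for $b\in I_0$ and $e_b=0$ otherwise.

**Corollary 1.** *If $X$ has full column rank and $\mu_0=X\beta_0$, then*
$$\mathbb E\|\hat\mu-\mu_0\|^2\le\sigma^2|I_0|+e^{\mathsf T}(X^{\mathsf T}X)^{-1}e+\sum_{b\notin I_0}\mathsf R_{|b|}(\lambda_b).$$

The design enters only through the $I_0\times I_0$ corner of $(X^{\mathsf T}X)^{-1}$. For an orthogonal design, the risk converges to this bound as the norms of the active blocks tend to infinity. None of the three constants can therefore be lowered.

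**Corollary 2.** *Let $A\in\mathbb R^{M\times N}$ have independent $\mathcal N(0,\Sigma)$ rows, where $\Sigma$ is invertible and $\Sigma_{bb}=\mathrm{Id}$ for all $b$. Define*
$$M_*=\inf_{t>0}\Big\{|I_0|+t^2\,e^{\mathsf T}\Sigma^{-1}e+\sum_{b\notin I_0}\mathbb E(\chi_{|b|}-t\lambda_b)_+^2\Big\}.$$
*Let $0<\alpha<1$. If $M\ge M_*+\sqrt{8N\log(4/\alpha)}$, then with probability at least $1-\alpha$, $\beta_0$ is the unique minimizer of $J$ on $\{\beta:A\beta=A\beta_0\}$.*

For $\Sigma=\mathrm{Id}$, $M_*$ is the usual formula for the Donoho–Tanner threshold and its block analogue. It keeps the same value whenever each active block is uncorrelated with all other blocks. Thus no pattern of correlation among the inactive covariates raises the threshold.

### 2.3. The Conjecture of Yuan and Lin

**Theorem 3.** *Let $X$ have full column rank and $\mu_0=X\beta_0$.*

1. *Fix $\sigma$ and the penalties. Then $\mathbb E\,\widehat{df}_{\rm YL}=df$ for all $\beta_0$ if and only if every block of size at least two is orthogonal to all other blocks.*
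2. *There are a design with $N=5$ and a vector $\beta_0$ such that, with $\lambda_b=\sqrt{|b|}$, one has $\mathbb E\,\widehat{df}_{\rm YL}-df\to\infty$ as $\sigma\to0$.*
3. *Replacing $\|\beta_b^{\rm LS}\|$ by $\|\hat\beta_b\|+\lambda_b$ in (3) always gives an upper bound:*
$$\widehat{df}\le\sum_{b\in I}\Big(1+(|b|-1)\frac{\|\hat\beta_b\|}{\|\hat\beta_b\|+\lambda_b}\Big). \tag{4}$$

## 3. Proofs

For $\eta=(\eta_b)_b$ with $\eta_b\ge0$, let
$$K_\eta=\{r\in\mathbb R^Q:\|X_b^{\mathsf T}r\|\le\eta_b\text{ for all }b\}.$$

**Lemma 1.** *The residual $r(y)=y-\hat\mu(y)$ satisfies $X^{\mathsf T}r(y)\in\partial J(\hat\beta(y))$ and $r(y)=P_{K_\lambda}y$. In particular, $r$ is odd and $1$-Lipschitz.*

*Proof.* The inclusion is the optimality condition for (1). It gives $r\in K_\lambda$ and $\langle y-r,r\rangle=J(\hat\beta)\ge\langle y-r,s\rangle$ for all $s\in K_\lambda$. These two properties characterize the projection. ∎

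All the comparisons rest on the next lemma.

**Lemma 2.** *Let $C\subset\mathbb R^n$ be closed, convex and symmetric about the origin, with nonempty interior. Let $f:\mathbb R^n\to\mathbb R^m$ be continuous and odd. On some probability space, there exist*

- *a vector $x$ with law $\pi=\gamma(\cdot\,|\,C)$,*
- *a random unit vector $\omega$,*
- *a variable $R\sim\chi_m$ independent of $\omega$, and a variable $\rho\in[0,R]$,*

*such that $f(x-\rho\omega)=0$ almost surely.*

### 3.1. Proof of Lemma 2

We define a center for certain measures (**1.**) and cut $C$ into cells whose centers are zeros of $f$ (**2.**). We then let the cells flatten to dimension at most $m$ (**3.**) and use polar coordinates in each of them (**4.**).

**1.** Fix $\tau>0$. Let $\mathcal L$ be the weak closure, among probability measures, of the measures $\gamma(\cdot\,|\,S)$ with $S$ convex of nonempty interior. For $\nu\in\mathcal L$, let $p_\nu$ be the density of $\nu*\mathcal N(0,\tau\mathrm{Id})$. When $\nu=\gamma(\cdot\,|\,S)$,
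$$p_\nu(x)\propto e^{-\|x\|^2/(2(1+\tau))}\int_S\exp\Big(-\frac{1+\tau}{2\tau}\Big\|z-\frac{x}{1+\tau}\Big\|^2\Big)dz .$$
Marginals of log-concave functions are log-concave (Prékopa's theorem), so
$$x\mapsto\log p_\nu(x)+\frac{\|x\|^2}{2(1+\tau)}\quad\text{is concave.} \tag{5}$$
Weak convergence of $\nu$ implies uniform convergence of $p_\nu$. Hence (5) holds on all of $\mathcal L$. It follows that $p_\nu$ has a unique maximizer $c(\nu)$, and that $c$ is continuous on $\mathcal L$. Reflecting $\nu$ through the origin changes the sign of $c(\nu)$.

We claim that there is a random measure $\nu\in\mathcal L$ such that
$$\mathbb E\nu=\pi,\qquad f(c(\nu))=0\ \text{ a.s.},\qquad\dim\operatorname{aff}(\operatorname{supp}\nu)\le m\ \text{ a.s.} \tag{6}$$
If $n\le m$, take $\nu=\pi$, whose center is $0$. Steps 2 and 3 treat the case $n>m$.

**2.** Let $V_0,V_1,\dots$ run cyclically through the coordinate subspaces of dimension $m+1$. Consider the complete binary tree of depth $\ell$, with root $\emptyset$. A *configuration* assigns a unit vector $a_w\in V_j$ to each node $w$ of depth $j$, with opposite vectors at sibling nodes. The configurations form a manifold $\mathcal M\simeq(\mathbb S^m)^{2^\ell}$.

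Set $S_\emptyset=C\cap\{\langle a_\emptyset,\cdot\rangle\ge0\}$. If $w$ has parent $w'$, set
$$S_w=\{x\in S_{w'}:\langle a_w,x-\bar x_{w'}\rangle\ge0\},$$
where $\bar x_{w'}$ is the barycenter of $\gamma(\cdot\,|\,S_{w'})$. Each cut passes through an interior point, so every cell has nonempty interior. By induction and dominated convergence, $\gamma(\cdot\,|\,S_w)$ depends continuously on the configuration.

For a leaf $w$, put $\varphi_w=f(c(\gamma(\cdot\,|\,S_w)))$. For any other node, let $\varphi_w$ be the sum of these values over the leaves below it. Define $\Psi_\emptyset=\varphi_\emptyset$, and $\Psi_w=\varphi_w-\varphi_{w^*}$ when $w$ has sibling $w^*$. Then $\Psi$ maps $\mathcal M$ continuously into the space $E$ of $\mathbb R^m$-valued families with opposite values at siblings. Note that $\dim E=m2^\ell=\dim\mathcal M$.

Let $\mathcal G$ be the product of $\{\pm1\}$ and the automorphism group of the tree. It has order $2^{2^\ell}$. It acts on $\mathcal M$ and on $E$ by a global sign change and by permuting the nodes. Tree automorphisms permute the cells, and the sign change replaces each cell by its negative. Since $f$ is odd, $\Psi$ is equivariant.

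The action on $\mathcal M$ is free. An element with sign $-1$ reverses $a_\emptyset$. A nontrivial automorphism exchanges some pair of siblings, and so reverses their vectors.

Equivariant maps $\mathcal M\to E$ are the sections of a vector bundle over $\mathcal M/\mathcal G$, whose rank equals the dimension of the base. Identify each $V_j$ with $\mathbb R^{m+1}$ and delete the last coordinate of every $a_w$. This defines a smooth equivariant map with $2^{2^\ell}$ zeros, all nondegenerate. They form a single orbit, so the top Stiefel–Whitney class of the bundle is nonzero. Every continuous section therefore vanishes somewhere (Milnor & Stasheff, 1974).

Choose a zero of $\Psi$. Going down the tree gives $\varphi_w=0$ for all $w$. The leaf cells and their negatives partition $C$ up to null sets, and $f$ vanishes at all their centers.

**3.** Draw $x\sim\pi$. Let $\bar x_j$ be the barycenter of the cell $\pm S_w$ of depth $j$ that contains $x$. Let $\nu_\ell$ be $\gamma$ conditioned on the cell of depth $\ell$ that contains $x$. Then $\mathbb E\nu_\ell=\pi$ and $f(c(\nu_\ell))=0$. Since $(\bar x_j)$ is a martingale of conditional expectations of $x$,
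$$\sum_{j=1}^\ell\mathbb E\|\bar x_j-\bar x_{j-1}\|^2\le\mathbb E\|x\|^2. \tag{7}$$
For a coordinate subspace $V$ of dimension $m+1$, define the bounded and weakly continuous functional
$$\kappa_V(\nu)=\min_{a\in V,\ \|a\|=1}\iint\min\big(1,|\langle a,z-z'\rangle|\big)\,d\nu(z)\,d\nu(z').$$
Let $a\in V_j$ be a unit normal to the cut of the depth $j-1$ cell containing $x$. The sign of $\langle a,x-\bar x_{j-1}\rangle$ is constant on each of its two children. Therefore
$$\mathbb E\,\kappa_{V_j}(\nu_\ell)\le2\,\mathbb E|\langle a,x-\bar x_{j-1}\rangle|=2\,\mathbb E|\langle a,\bar x_j-\bar x_{j-1}\rangle|.$$
Each $V$ occurs among $V_1,\dots,V_\ell$ a number of times that tends to infinity with $\ell$. By (7), $\mathbb E\kappa_V(\nu_\ell)\to0$.

The random measures $\nu_\ell$ all have mean $\pi$, so their laws are tight. Let $\nu$ be a subsequential limit in law. Then $\nu\in\mathcal L$, $\mathbb E\nu=\pi$, $f(c(\nu))=0$, and $\kappa_V(\nu)=0$ for every $V$.

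An affine space of dimension at least $m+1$ projects onto one of the subspaces $V$. If it were the affine hull of $\operatorname{supp}\nu$, then $\kappa_V(\nu)$ would be positive. This proves (6).

**4.** Given $\nu$, let $H$ be the affine hull of its support, of dimension $k\le m$. Draw $x\sim\nu$ and, independently, a standard Gaussian vector $\xi$ in the direction space of $H$.

The density $p_\nu$ is the product of the density of $x+\sqrt\tau\xi$ on $H$ and a centered Gaussian density in the normal directions. Hence $c(\nu)\in H$, and we can write
$$x+\sqrt\tau\,\xi=c(\nu)+\sqrt{1+\tau}\,\rho\,\omega,\qquad\rho\ge0,\quad\|\omega\|=1 .$$
If $k=0$, take $\rho=0$ and a fixed $\omega$. Otherwise, given $(\nu,\omega)$, the density of $\rho$ is proportional to
$$\rho^{k-1}p_\nu\big(c(\nu)+\sqrt{1+\tau}\,\rho\omega\big).$$
By (5) and $\nabla p_\nu(c(\nu))=0$, its ratio to $\rho^{m-1}e^{-\rho^2/2}$ is nonincreasing. So $\rho$ is stochastically smaller than $\chi_m$, conditionally on $(\nu,\omega)$. The conditional quantile coupling provides $R\ge\rho$ whose conditional law is that of $\chi_m$. In particular, $R$ is independent of $\omega$.

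We have obtained $x\sim\pi$ and $f(x+\sqrt\tau\xi-\sqrt{1+\tau}\rho\omega)=0$, with $\mathbb E\|\xi\|^2\le m$. The laws of $(x,\omega,\rho,R)$ are tight as $\tau\to0$. Since $f$ is continuous, any subsequential limit has the required properties. ∎

### 3.2. Proof of Theorem 1

We need two more lemmas. The first bounds the effect of adding one block.

**Lemma 3.** *Let $K\subset\mathbb R^n$ be nonempty, closed, convex and symmetric. Let $L=\{x:\|U^{\mathsf T}x\|\le\lambda\}$, where $U\in\mathbb R^{n\times m}$ has orthonormal columns and $\lambda\ge0$. For $h$ as in Theorem 1 and $\chi_m$ independent of $g$,*
$$\mathbb E\,h\big(\operatorname{dist}^2(g,K\cap L)\big)\le\mathbb E\,h\big(\operatorname{dist}^2(g,K)+(\chi_m-\lambda)_+^2\big).$$

*Proof.* The map $f=U^{\mathsf T}P_K$ is odd and $1$-Lipschitz. Let $\delta(x)$ be the distance from $x$ to $f^{-1}(0)$, attained at $z$. Let $x'$ be the point of the segment $[z,x]$ at distance $\min(\delta(x),\lambda)$ from $z$. Then $\|f(x')\|\le\lambda$ and $\|x-x'\|=(\delta(x)-\lambda)_+$.

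Put $p=P_Kx$ and $p'=P_Kx'$, so that $p'\in K\cap L$. Since $\langle x'-p',p-p'\rangle\le0$,
$$\begin{aligned}\|x-p'\|^2-\|x-p\|^2&=2\langle x-p',p-p'\rangle-\|p-p'\|^2\\&\le2\langle x-x',p-p'\rangle-\|p-p'\|^2\le\|x-x'\|^2.\end{aligned}$$
Hence $\operatorname{dist}^2(g,K\cap L)\le W+Y$, where $W=\operatorname{dist}^2(g,K)$ and $Y=(\delta(g)-\lambda)_+^2$.

Let $Y'=(\chi_m-\lambda)_+^2$. For $s>0$, apply Lemma 2 to $f$ and $C=\{\operatorname{dist}^2(\cdot,K)\le s\}$. In that coupling $\delta(x)\le R$, so
$$\mathbb P(W\le s,\ Y\le s')\ge\mathbb P(W\le s)\,\mathbb P(Y'\le s')\quad\text{for all }s'\ge0.$$
For every $t>0$, it follows that
$$\mathbb E(t-W-Y)_+=\int_0^t\mathbb P(W\le s,\ Y\le t-s)\,ds\ge\mathbb E(t-W-Y')_+ .$$
This proves the lemma for $h=\min(\cdot,t)$. Letting $t\to\infty$ proves it for the identity. Every admissible $h$ is a constant plus a nonnegative mixture of these functions. ∎

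**Lemma 4.** *If $X$ has full column rank, then (4) holds for every $y$.*

*Proof.* Let $T=X_I^{\mathsf T}X_I+D$. By (2),
$$\widehat{df}=|I|-\sum_{b\in I}\operatorname{tr}\big((T^{-1})_{bb}D_{bb}\big).$$
The Schur complement formula gives $(T^{-1})_{bb}\succeq(T_{bb})^{-1}=(\mathrm{Id}+D_{bb})^{-1}$. Since $D_{bb}\succeq0$, the trace for block $b$ is at least $(|b|-1)\lambda_b/(\|\hat\beta_b\|+\lambda_b)$. ∎

By scaling, assume $\sigma=1$. We prove items 1 and 2 in steps **1.** and **2.** We then reduce item 3 to a scalar inequality (**3.**), which we establish in steps **4.** and **5.** The equality cases follow from the formula for block soft thresholding.

**1.** Apply Lemma 2 with $C=\mathbb R^Q$ and $f=X_b^{\mathsf T}r$. This map is $1$-Lipschitz, so $\|f(x)\|\le R$. If some solution at $y=x$ has $\hat\beta_b\ne0$, then $\|f(x)\|=\lambda_b$, and hence $R\ge\lambda_b$. This proves item 1.

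**2.** If $h$ is admissible, so is $s\mapsto\mathbb E\,h(s+(\chi_m-\lambda)_+^2)$. We may therefore remove the constraints defining $K_\eta$ one at a time with Lemma 3. For all $\eta_b\ge0$, this gives
$$\mathbb E\,h\big(\operatorname{dist}^2(g,K_\eta)\big)\le\mathbb E\,h\Big(\sum_b(\chi_{|b|}-\eta_b)_+^2\Big). \tag{8}$$
Item 2 follows because $\|\hat\mu(g)\|=\operatorname{dist}(g,K_\lambda)$.

**3.** We may assume that $X$ has full column rank. Indeed, stack $\sqrt{1-\theta}\,X$ on top of $\sqrt\theta\,\mathrm{Id}_N$. The resulting design is injective and has orthonormal blocks. Since all $\lambda_b>0$, its dual set converges in the Kuratowski sense to $K_\lambda\times\mathbb R^N$ as $\theta\to0$, so the projections converge pointwise. The quantity $df=\mathbb E\langle g,g-P_{K_\lambda}g\rangle$ passes to the limit by dominated convergence.

Fix a block $b$, and write $m=|b|$ and $\lambda=\lambda_b$. Define the nondecreasing function
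$$F(s)=\Big(m-\frac{m-1}{s}\Big)\mathbf 1_{\{s>1\}}.$$
Then $\mathsf D_m(\lambda)=\mathbb EF(\chi_m/\lambda)$, and block $b$ contributes $F(1+\|\hat\beta_b\|/\lambda)$ to the right-hand side of (4). By (2) and Lemma 4, it suffices to bound the mean of this contribution.

Take the coupling of step 1. Put $z=x-\rho\omega$ and $\Delta=r(x)-r(z)$. Since $X_b^{\mathsf T}r(z)=0$, we have $\hat\beta_b(z)=0$.

Suppose that $\hat\beta_b(x)\ne0$. Then $\|X_b^{\mathsf T}\Delta\|=\lambda$. Subdifferentials are monotone, so
$$\rho\langle\omega,\Delta\rangle=\|\Delta\|^2+\sum_{b'\in\mathcal B}\big\langle\hat\beta_{b'}(x)-\hat\beta_{b'}(z),X_{b'}^{\mathsf T}\Delta\big\rangle\ge\|\Delta\|^2+\lambda\|\hat\beta_b(x)\|.$$
Let $q=\|X_b^{\mathsf T}\omega\|\in[0,1]$, and let $d$ be the norm of the component of $\Delta$ orthogonal to the range of $X_b$. Then $\|\Delta\|^2=\lambda^2+d^2$ and $\langle\omega,\Delta\rangle\le q\lambda+\sqrt{1-q^2}\,d$. Hence
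$$\lambda^2+\lambda\|\hat\beta_b(x)\|\le\rho q\lambda+\rho\sqrt{1-q^2}\,d-d^2\le Rq\lambda+\frac{R^2(1-q^2)}4 .$$
Set $k_q(s)=qs+(1-q^2)s^2/4$. Since $F(1)=0$, whether or not $\hat\beta_b(x)$ vanishes we obtain
$$F\big(1+\|\hat\beta_b(x)\|/\lambda\big)\le F\big(k_q(R/\lambda)\big), \tag{9}$$
where $q$ is independent of $R\sim\chi_m$.

**4.** If $0\le s\le2$, then $k_q(s)\le s\,(q+(1-q^2)/2)\le s$.

If $s>2$, then $k_q(s)\le1+s^2/4$, and so
$$F(k_q(s))\le1+(m-1)\frac{s^2}{s^2+4}.$$
Moreover $\frac{s^2}{s^2+4}\le\frac{27}{25}\cdot\frac{s-1}s$, because
$$27(s^2+4)(s-1)-25s^3=(s-6)^2(2s-3)\ge0.$$
Thus $F\circ k_q\le\frac{27}{25}F$ everywhere. With (9), this proves the bound for arbitrary penalties.

**5.** Assume now that $\lambda^2\ge m-1$. For $s\le1$, both $F(k_q(s))$ and $F(s)$ vanish. For $s>1$, we claim that
$$F(k_q(s))-F(s)\le(1-q)(m-1)\,\psi(s),\qquad\psi(s)=\max\Big(\frac1s-1,\ \frac12-\frac1s\Big). \tag{10}$$
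If $k_q(s)\le1$, the left-hand side is $-F(s)\le(1-q)(m-1)(1/s-1)$. If $k_q(s)>1$, concavity of $F$ on $(1,\infty)$ bounds it by $(m-1)(k_q(s)-s)/s^2$, and
$$k_q(s)-s\le(1-q)\,s(s-2)/2.$$
This proves (10), and with it the case $m=1$.

Let $m\ge2$. Since $q$ and $R$ are independent, it remains to show that $\int_1^\infty\psi p\le0$, where $p(s)\propto s^{m-1}e^{-\lambda^2s^2/2}$ is the density of $R/\lambda$.

For $s\ge1$, the condition $\lambda^2\ge m-1\ge1$ gives $(\log p)'(s)\le-(s-1/s)$. Hence $p\ge p(2)$ on $[1,2]$, and $p(2+t)\le p(2)e^{-3t/2}$ for $t\ge0$.

On $[1,2]$ we have $\psi\le0$, and splitting the integral at $s=4/3$ gives $\int_1^2\psi=\log(8/9)$. Also $0\le\psi(2+t)\le t/4$. Therefore
$$\int_1^\infty\psi p\le p(2)\Big(\log\frac89+\int_0^\infty\frac t4\,e^{-3t/2}dt\Big)=p(2)\Big(\log\frac89+\frac19\Big)<0 .$$
The mean of (9) is thus at most $\mathsf D_m(\lambda)$. Summing over the blocks proves item 3. ∎

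### 3.3. Proof of Theorem 2

We first bound the loss by the distance from the noise to a subdifferential, a standard step (Oymak & Hassibi, 2016). Let $\eta_b=\lambda_b-\|X_b^{\mathsf T}u\|$ and $s=u+P_{K_\eta}\varepsilon$. Since $\eta_b=0$ whenever $\beta_b\neq0$, the vector $s$ is also a certificate for $\beta$.

Monotonicity of $\partial J$ gives $\langle r(y)-s,\hat\mu-X\beta\rangle\ge0$. Hence
$$2\langle\hat\mu-\mu_0,\hat\mu-X\beta\rangle\le2\langle\varepsilon-s,\hat\mu-X\beta\rangle\le\|\varepsilon-s\|^2+\|\hat\mu-X\beta\|^2.$$
The left-hand side equals $\|\hat\mu-\mu_0\|^2+\|\hat\mu-X\beta\|^2-\|X\beta-\mu_0\|^2$, so
$$\|\hat\mu-\mu_0\|^2\le\|X\beta-\mu_0\|^2+\|\varepsilon-s\|^2 .$$
The vector $\varepsilon-P_{K_\eta}\varepsilon$ is an odd function of $\varepsilon$, so it has mean zero. By (8) and scaling,
$$\mathbb E\|\varepsilon-s\|^2=\|u\|^2+\mathbb E\operatorname{dist}^2(\varepsilon,K_\eta)\le\|u\|^2+\sum_b\mathsf R_{|b|}(\eta_b). \tag{11}$$
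This proves the theorem. ∎

### 3.4. Proofs of Corollaries 1 and 2

The vector $u=X(X^{\mathsf T}X)^{-1}e$ satisfies $X^{\mathsf T}u=e$, so it is a certificate for $\beta_0$. Moreover $\|u\|^2=e^{\mathsf T}(X^{\mathsf T}X)^{-1}e$ and $\mathsf R_m(0)=\sigma^2m$. Corollary 1 follows from Theorem 2.

For Corollary 2, take $X=\Sigma^{1/2}$ and $\sigma=1$. Then $A=GX$, where $G$ has independent standard normal entries. Recovering $\beta_0$ amounts to recovering $x_0=X\beta_0$ from $Gx_0$ by minimizing the norm $\Phi=J\circ X^{-1}$.

Let $\mathcal C^\circ$ be the polar of the descent cone of $\Phi$ at $x_0$. Theorem II of Amelunxen et al. (2014) states that $x_0$ is the unique minimizer with probability at least $1-\alpha$ whenever
$$M\ge\mathbb E\operatorname{dist}^2(g,\mathcal C^\circ)+\sqrt{8N\log(4/\alpha)}.$$
For every $t>0$, the cone $\mathcal C^\circ$ contains $t\,\partial\Phi(x_0)$, which is the set of certificates for $\beta_0$ under the penalties $t\lambda_b$. Apply (11) with these penalties and $u=tX\Sigma^{-1}e$. Taking the infimum over $t$ gives $\mathbb E\operatorname{dist}^2(g,\mathcal C^\circ)\le M_*$. ∎

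### 3.5. Proof of Theorem 3

Item 3 is Lemma 4. We prove the other two in turn.

**1.** Under the stated orthogonality, (1) splits into block soft thresholdings and a Lasso on the blocks of size one. On each part, (2) and (3) coincide.

Conversely, let $\Gamma=(X^{\mathsf T}X)^{-1}$. Both statistics are functions of $\beta^{\rm LS}\sim\mathcal N(\beta_0,\sigma^2\Gamma)$. They are integrable, because $1/\|\beta_b^{\rm LS}\|$ appears only when $|b|\ge2$. If their means agree for all $\beta_0$, completeness of the Gaussian location family makes them equal almost everywhere.

Fix $z\in\mathbb R^N$ with no zero block, put $v_b=z_b/\|z_b\|$, and take $\beta^{\rm LS}=tz$ with $t\to\infty$. By Lemma 1, $\hat\beta=tz-\Gamma X^{\mathsf T}r$ with $X^{\mathsf T}r$ bounded. For large $t$, all blocks are therefore active near $tz$. Both statistics are continuous there, so they agree at $tz$.

Since $X_b^{\mathsf T}r=\lambda_bv_b+O(1/t)$, we have
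$$\widehat{df}_{\rm YL}=N-\frac1t\sum_b\frac{|b|-1}{\|z_b\|}\sum_{b'}\lambda_{b'}\,v_b^{\mathsf T}\Gamma_{bb'}v_{b'}+O(t^{-2}),$$
$$\widehat{df}=N-\frac1t\sum_b\frac{\lambda_b}{\|z_b\|}\operatorname{tr}\big(\Gamma_{bb}P_{v_b^\perp}\big)+O(t^{-2}).$$
The norms $\|z_b\|$ can be chosen freely. Thus, for each $b$ and all unit vectors $(v_{b'})_{b'}$,
$$(|b|-1)\sum_{b'}\lambda_{b'}\,v_b^{\mathsf T}\Gamma_{bb'}v_{b'}=\lambda_b\operatorname{tr}\big(\Gamma_{bb}P_{v_b^\perp}\big).$$
Let $|b|\ge2$. Reversing a single $v_{b'}$ with $b'\ne b$ shows that $\Gamma_{bb'}=0$. This holds for every $b'\neq b$, so the same blocks of $\Gamma^{-1}=X^{\mathsf T}X$ vanish.

**2.** Let $f_1,\dots,f_5$ be orthonormal vectors. Take the three singleton blocks $f_1,f_2,f_3$, and a block $b$ with columns $(f_1+f_2+f_3+f_4)/2$ and $f_5$. Let $\beta_0=(2,2,2,0,0)$.

If $\hat\beta_b(\mu_0)$ were zero, the residual at $y=\mu_0$ would be $f_1+f_2+f_3$. This would give $\|X_b^{\mathsf T}r\|=3/2>\sqrt2=\lambda_b$, contradicting Lemma 1.

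Now write $y=\mu_0+\sigma g$ and let $\sigma\to0$. Then $\hat\beta_b(y)\to\hat\beta_b(\mu_0)\neq0$, while $\beta_b^{\rm LS}\to0$. Fatou's lemma gives $\mathbb E\,\widehat{df}_{\rm YL}\to\infty$, whereas $df\le5$. ∎
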